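# A Square-Root Law for Model Collapse under Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each generation of a parametric model is fitted to samples from the previous one, unbiased estimation is commonly understood to need superlinear sample growth to avoid model collapse. We determine the growth that is actually needed under the probabilistic definition of collapse of Xu, He and Cheng (2025). Let generation $t$ use $c_tn$ samples, where $c_t$ is nondecreasing and satisfies a doubling condition. For the Gaussian mean, some exactly unbiased estimator obeying their uniform tail bound prevents collapse if and only if $c_t/\sqrt t\to\infty$. The estimator can be chosen to equal the sample mean with probability tending to one. If its error on $m$ samples must have scale $m^{-\beta}$ with $\beta<1/2$, then $c_t\asymp t^a$ is enough exactly when $a\ge 1/(2-2\beta)$. The superlinear law is the endpoint $\beta=1/2$. These statements follow from one necessary and sufficient test, which covers general model families in every dimension. Finally, for a uniform location family, we show that logarithmic growth is necessary and sufficient.

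## 1 Introduction

Generative models are increasingly trained on the output of earlier generative models. Each round adds sampling error, and after many rounds the fitted model may retain little of the real distribution. This is known as model collapse (Shumailov et al., 2024). Most remedies keep real data in the loop, by accumulating old datasets (Gerstgrasser et al., 2024) or by supplying fresh ones (Alemohammad et al., 2024; Turgeman and Tirer, 2026).

When each generation sees only its predecessor's output, the standard remedy is to enlarge the sample. Chazelle and Wang (2016) show that logarithmic growth suffices for a finite hypothesis class, and that growth $t^{1+s}$, $s>0$, suffices in a Gaussian model. Shumailov et al. (2023) also arrive at superlinear growth for Gaussians. Xu, He and Cheng (2025), henceforth XHC, prove that $t^{1+s}$ suffices for every unbiased estimator with a uniform tail bound at the parametric rate, and they describe superlinear growth as the requirement for unbiased estimation. Han et al. (2025) avoid this requirement with a data filter that contracts toward a reference parameter, which uses outside information. This leaves a basic question:

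$$\textit{How slowly can the sample grow if every generation must be unbiased?}$$

For mean squared error the answer is classical. The Cramér–Rao bound charges at least $1/n_t$ for a Gaussian sample of size $n_t$, and the charges add up, so $\sum_t 1/n_t$ must be finite. Recent lower bounds for fully synthetic training also concern expected loss (Kanabar and Gastpar, 2025; Bakshi and Chakraborty, 2026). However, XHC observe that risk can be dominated by rare runs, and they therefore define collapse through the probability that a late generation is far from the truth. We show that this definition has a different threshold, namely $\sqrt t$.

Our estimator adds mean-zero noise whenever the current parameter is far from its starting point. The resulting martingale spends most of its time near that point, because it moves slowly there and quickly elsewhere. This way of localizing a martingale appears in Gurel-Gurevich, Peres and Zeitouni (2013); see also Armstrong and Zeitouni (2014). In those works the controller knows the target, and the localization probability decays polynomially. Here the learner has no memory and knows neither the target nor the generation number, and the probability must stay close to one forever.

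Our contributions are as follows.

- We prove a lower bound for every unbiased procedure, expressed as a test on the sample schedule and the one-step accuracy.
- We construct an unbiased procedure that prevents collapse whenever the test is passed, including at the critical exponent. It uses no real data after the first step.
- We deduce that the superlinear law holds for Gaussian estimators with uniform root-$m$ tails. Without that restriction the threshold is $\sqrt t$, even for estimators with the efficient limit distribution.
- We show that in a uniform location family, the hypotheses of XHC's superlinear theorem are compatible with logarithmic growth.

Section 2 gives the setting, Section 3 the lower bound, and Section 4 the construction and the thresholds. Section 5 examines the scope of the results. The paper is theoretical, and all proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The *stochastic rounding* of $z$ to a closed periodic set is $z$ itself if $z$ is in the set. Otherwise it is one of the two nearest points on either side, chosen so that its mean is $z$.

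## 2 Preliminaries

This section describes the training process and then the assumptions on estimators and models.

### 2.1 Recursive Training Setup

Let $\{\mathbb P_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^p$, be a model family with true parameter $\theta^\star$. An estimation procedure $\mathcal M$ maps a dataset of any size to $\Theta$. It may use fresh random numbers, but it receives nothing else. Starting from $\widehat\theta_0=\theta^\star$, set

$$\widehat\theta_{t+1}=\mathcal M(\mathcal D_t),\qquad \mathcal D_t\sim\mathbb P_{\widehat\theta_t}^{\otimes n_t},\qquad n_t=\lceil c_tn\rceil,$$

where $c_0=1$ and $c_t\ge1$. The schedule is *doubling* if it is nondecreasing and $c_{2t+1}\le Kc_t$ for some $K\geq 2$ and all $t\ge0$. Every nondecreasing schedule of order $t^a(\log t)^b$ is doubling.

Following XHC, we say that $\mathcal M$ *prevents collapse at* $\theta^\star$ if

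$$\lim_{n\to\infty}\limsup_{T\to\infty}\mathbb P\big(\|\widehat\theta_T-\theta^\star\|\ge\delta\big)=0\quad\text{for every }\delta>0 .$$

We use an upper limit because the limit in $T$ need not exist. The procedure *prevents collapse* if this holds at every $\theta^\star$.

### 2.2 Estimators and Model Families

A *scale* is a positive nonincreasing function $\sigma$ on $[1,\infty)$ that tends to zero. Below, $\mathcal D$ is a sample of size $m$ from $\mathbb P_\theta$.

**Assumption 1.** There are a scale $\sigma$ and constants $C_1,C_2,\gamma>0$ such that, for all $m\geq 1$ and $x>0$,
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\mathcal M(\mathcal D)-\theta\|\ge x\big)\le C_1\exp\{-C_2(x/\sigma(m))^\gamma\}.$$

**Assumption 2.** $\mathbb E_\theta\mathcal M(\mathcal D)=\theta$ for all $\theta$ and $m$.

These are Assumptions 1 and 2 of XHC, whose diverging sequence $r(m)$ corresponds to $\sigma(m)^{-\gamma}$. Taking $\sigma$ monotone loses nothing. The next two assumptions concern the family. Together they say that its best estimation rate is $m^{-\alpha}$, for some $\alpha>0$.

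**Assumption 3.** For each compact subset of the interior of $\Theta$ there is a constant $C$ with the following property. For every $\theta$ in the subset and every $m\geq1$, some $\theta'\in\Theta$ satisfies
$$\|\theta'-\theta\|\ge C^{-1}m^{-\alpha},\qquad \mathbb P_{\theta'}\ll\mathbb P_\theta,\qquad \mathbb E_\theta\big(d\mathbb P_{\theta'}/d\mathbb P_\theta\big)^4\le1+C/m .$$

**Assumption 4.** $\Theta=\mathbb R^p$, and some procedure $\mathcal M_0$ satisfies Assumptions 1 and 2 with scale $m^{-\alpha}$.

When $\Theta=\mathbb R^p$, the hypotheses of XHC's superlinear theorem (their Theorem 3) imply Assumption 4 with $\alpha=1/2$.

**Example 1 (Gaussian Mean).** The family $N(\theta,I_p)$ satisfies Assumptions 3 and 4 with $\alpha=1/2$ and $\mathcal M_0$ the sample mean.

**Example 2 (Endpoint Estimation).** The family with density $e^{-(x-\theta)}$ on $[\theta,\infty)$ satisfies Assumptions 3 and 4 with $\alpha=1$ and $\mathcal M_0=\min_ix_i-1/m$. It is the family $\mathrm{Unif}(0,e^{-\theta})$ on a logarithmic scale.

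## 3 Recursive Training: An Occupation-Time Perspective

Under Assumption 2 the estimates form a martingale. Each generation spent near $\theta^\star$ contributes a definite amount to its expected distance from $\theta^\star$. That expected distance cannot exceed the total standard deviation of all the steps. The comparison of these two quantities is measured by

$$\Lambda(\sigma)=\sup_{T\ge1}\ \frac{\sum_{t<T}c_t^{-2\alpha}}{\big(\sum_{t<T}\sigma(c_t)^2\big)^{1/2}} .$$

**Theorem 1.** Let Assumption 3 hold, and let $\mathcal M$ satisfy Assumptions 1 and 2 with scale $\sigma$. Suppose the closed $\delta$-ball around $\theta^\star$ lies in the interior of $\Theta$. Then for every schedule,
$$\sum_{t<T}n_t^{-2\alpha}\,\mathbb P\big(\|\widehat\theta_t-\theta^\star\|\le\delta\big)\ \lesssim\ \mathbb E\|\widehat\theta_T-\theta^\star\|\ \lesssim\ \Big(\sum_{t<T}\sigma(n_t)^2\Big)^{1/2},\tag{1}$$
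with constants independent of $n$ and $T$. In particular, if $\Lambda(\sigma)=\infty$, then
$$\limsup_{T\to\infty}\mathbb P\big(\|\widehat\theta_T-\theta^\star\|>\delta\big)=1\quad\text{for every }n.\tag{2}$$

The proof uses Assumption 1 only through the mean squared error. Whenever the limit in $T$ exists, (2) is collapse in the sense of XHC.

At the best scale $\sigma(m)=m^{-\alpha}$, the condition $\Lambda(\sigma)<\infty$ reads $\sum_tc_t^{-2\alpha}<\infty$. This is the superlinear law when $\alpha=1/2$. A larger scale makes the condition weaker, which raises two questions.

**Q1.** Can a less accurate procedure really prevent collapse whenever $\Lambda(\sigma)<\infty$?

**Q2.** Which features of the model and of the definition of collapse does the answer depend on?

## 4 Mean-Zero Noise Prevents Model Collapse

This section answers Q1. Call a scale *coarse* if $\sigma(1)=1$ and $x^\beta\sigma(x)$ is nondecreasing for some $\beta\in(0,\alpha)$. The basic example is $\sigma(x)=x^{-\beta}$.

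**Theorem 2.** Let Assumption 4 hold and let the schedule be doubling. Let $\sigma$ be a coarse scale, and let $q$ be a function with $1/\log(e/\sigma)\le q\le1$. Suppose that $\sqrt q\,\sigma$ is a coarse scale and that $\Lambda(\sqrt q\,\sigma)<\infty$. Then there is a procedure $\mathcal M$ with the following properties.

1. For every dataset $\mathcal D$ of size $m$,
$$\mathbb E[\mathcal M(\mathcal D)\mid\mathcal D]=\mathcal M_0(\mathcal D),\qquad\|\mathcal M(\mathcal D)-\mathcal M_0(\mathcal D)\|_\infty\le3\sigma(m),$$
and $\mathcal M(\mathcal D)=\mathcal M_0(\mathcal D)$ with probability at least $1-q(m)$. In particular, $\mathcal M$ satisfies Assumptions 1 and 2 with scale $\sigma$.

2. For every $\delta>0$, uniformly for $\theta^\star$ in bounded sets,
$$\lim_{n\to\infty}\ \sup_{T\ge1}\ \mathbb P\big(\|\widehat\theta_T-\theta^\star\|\ge\delta\big)=0 .$$

The choice $q\equiv1$ matches Theorem 1. A choice $q\to0$ gives a procedure that rarely departs from $\mathcal M_0$.

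### 4.1 The Estimation Procedure

The procedure stores an approximation of the starting point, called the *home*, in the low-order digits of the estimate. The next learner recovers those digits from its sample, and adds a large random step if the estimate is far from home.

Fix a $\beta<\alpha$ for which both $\sigma$ and $\sqrt q\,\sigma$ meet the definition of a coarse scale. Fix an integer $D\ge\max\{4,(2K)^\beta\}$ and a number $A>2+8\alpha\log_2K$. The *level* of a sample size $m$ is $k(m)=1+\lfloor\beta\log_Dm\rfloor$. With $\lambda_k=D^{-k}$,
$$m^{-\beta}/D\le\lambda_{k(m)}\le m^{-\beta}\le\sqrt{q(m)}\,\sigma(m)\le\sigma(m).\tag{3}$$

For a level $k$, a *label* $j\in\{1,\dots,k\}$ and a *flag* $b\in\{0,1\}$, define the code set
$$\mathcal C_{k,j,b}=\lambda_k(\mathbb Z+I_{2j+b}),\qquad I_i=\frac1{4D}\Big[1+\frac1{2i+1},\,1+\frac1{2i}\Big].$$
Put $\eta_k=\lambda_k/(300Dk^2)$. By Lemma A2, any point is within $\eta_k$ of at most one code set of level $k-1$ or $k$.

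Label $j$ stands for a home with center $h_j$ and radius $R_j$. The sequence $(h_j,R_j)_{j\ge1}$ lists all pairs with $R\in\{1,D^{-1},D^{-2},\dots\}$ and $h\in R\mathbb Z$. We insert repetitions of $(0,1)$ so that $R_j\ge1/j$. Call $j$ *eligible* for $(z,m)$ if
$$j\le k(m),\qquad R_j\ge5\sigma(m),\qquad|z-h_j|\le R_j.$$
Let $J(z,m)$ be the first eligible label of smallest radius, or $1$ if there is none.

Given $\mathcal D$ of size $m$, let $k=k(m)$. Declare the step *active* with probability $q(m)$. Declare an active step *confirming* with probability $k^{-A-1}$. An inactive step returns $\mathcal M_0(\mathcal D)$. An active step treats each coordinate $z$ of $\mathcal M_0(\mathcal D)$ as follows.

1. **Read.** If $z$ is within $\eta_k$ of some $\mathcal C_{k,j,b}$, take that $(j,b)$. If it is within $\eta_k$ of some $\mathcal C_{k-1,j,1}$, take $(j,0)$. Otherwise *reset* by taking $(J(z,m),0)$.
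2. **Confirm.** If the step is confirming, set $b=1$.
3. **Write.** Let $y$ be the stochastic rounding of $z$ to $\mathcal C_{k,j,b}$.
4. **Kick.** If $|y-h_j|\le2R_j$, return $y$. Otherwise return $y\pm\lambda_k\lceil\sigma(m)/\lambda_k\rceil$ with a fair random sign.

A kick is a multiple of $\lambda_k$, so the output stays in the code set.

The flag is needed because $\theta^\star$ may itself lie in a code set, so that the first learner reads a false label. A label is discarded if a whole level passes without confirmation. Early in a run the levels pass quickly, and the false label is replaced. Later each level lasts long enough to be confirmed, and the label becomes permanent.

In the Gaussian family the procedure can be made deterministic. For $m\ge2$, all the random numbers can be extracted from $x_1-x_2$, which is independent of the sample mean.

### 4.2 Sharp Thresholds

**Corollary 1.** Let Assumptions 3 and 4 hold and let the schedule be doubling. Let $\sigma$ be coarse or equal to $m^{-\alpha}$. Some procedure satisfying Assumptions 1 and 2 with scale $\sigma$ prevents collapse if and only if $\Lambda(\sigma)<\infty$. For $\sigma(m)=m^{-\beta}$ and $c_t\asymp t^a$, this condition is
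$$a\ge\frac1{4\alpha-2\beta}\quad\text{if }0<\beta<\alpha,\qquad\qquad a>\frac1{2\alpha}\quad\text{if }\beta=\alpha .$$

Allowing all scales gives the exact threshold for the class of procedures defined by XHC's two assumptions.

**Theorem 3.** Let Assumptions 3 and 4 hold and let the schedule be doubling.

1. If $c_t/t^{1/(4\alpha)}\to\infty$, some procedure $\mathcal M$ satisfying Assumptions 1 and 2 prevents collapse. It can be chosen so that $\sup_\theta\mathbb P_\theta(\mathcal M(\mathcal D)\ne\mathcal M_0(\mathcal D))\to0$ as $m\to\infty$.
2. Otherwise, every procedure satisfying Assumptions 1 and 2 obeys (2) for every $\theta^\star$ and $\delta$.

The critical exponent is thus half that of $\mathcal M_0$. For the Gaussian mean the results are as follows.

| Scale required of the unbiased estimator | Collapse can be prevented with $c_t\asymp t^a$ exactly when |
|---|---|
| $m^{-1/2}$ | $a>1$ |
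| $m^{-\beta}$, $0<\beta<1/2$ | $a\ge1/(2-2\beta)$ |
| any scale | $a>1/2$ |

The total number of samples over $T$ generations falls from order $nT^{2+s}$ to order $nT^{3/2+s}$, for any $s>0$.

The Gaussian procedure in Theorem 3 satisfies $\sqrt m\,(\mathcal M(\mathcal D)-\theta)\to N(0,I_p)$ in total variation, uniformly in $\theta$. Exact unbiasedness and an efficient limit distribution therefore do not force superlinear growth, even together. What forces it, by the proof of Theorem 1, is unbiasedness with a uniform $O(1/m)$ bound on the mean squared error.

## 5 How Far Does the Square-Root Law Extend?

We now turn to Q2. The next result shows what every unbiased procedure must give up below the classical threshold.

**Theorem 4.** In the setting of Theorem 1, suppose that $\sum_tc_t^{-2\alpha}=\infty$.

1. If $\mathcal M$ prevents collapse at $\theta^\star$, then $\mathbb E\|\widehat\theta_T-\theta^\star\|\to\infty$ as $T\to\infty$, for all large $n$.
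2. If $\Theta$ is bounded, or contained in $[0,\infty)^p$, then $\lim_T\mathbb P(\|\widehat\theta_T-\theta^\star\|>\delta)=1$ for every $n$.
3. If $\Theta=\mathbb R^p$, $\sigma(m)=m^{-\beta}$ and $c_t\to\infty$, then $\sup_T\|\widehat\theta_T\|=\infty$ almost surely.

So although each given generation of our procedure is accurate with high probability, its risk diverges. At polynomial scales, almost every run also makes arbitrarily long excursions. Part 2 shows that the condition $\Theta=\mathbb R^p$ cannot simply be dropped from Theorem 2.

Assumption 3 cannot be dropped from the lower bound either. The following family violates it, because no member is absolutely continuous with respect to another.

**Theorem 5.** Let $\mathbb P_\theta=\mathrm{Unif}[\theta-\frac12,\theta+\frac12]$, $\theta\in\mathbb R$, and let $0<\beta<1$.

1. One procedure satisfying Assumptions 1 and 2 with scale $m^{-\beta}$ prevents collapse for every schedule with $\liminf_tc_t/\log t>0$. With probability tending to one as $n\to\infty$, it has $\widehat\theta_T=\widehat\theta_1$ for all $T\geq1$.
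2. If $c_t$ is nondecreasing and $\liminf_tc_t/\log t=0$, no procedure, biased or unbiased, prevents collapse.

For $\beta\ge1/2$, this procedure meets every hypothesis of XHC's Theorem 3. Those hypotheses alone therefore force nothing beyond logarithmic growth.

Our constructions identify what is possible and are not proposed as practical training methods. They rely on a correctly specified model and on precise arithmetic. Theorem 2 gives consistency uniformly over generations, and we do not claim that it retains the rate $n^{-\alpha}$.

# Appendix

Integrating the tail bound in Assumption 1 gives $\sup_\theta\mathbb E_\theta\|\mathcal M(\mathcal D)-\theta\|^l\lesssim\sigma(m)^l$ for each fixed $l>0$. We use this throughout.

## A.1 Proof of Examples

**Proof of Example 1.** The fourth moment of the likelihood ratio is $\exp(6\|\theta'-\theta\|^2)$, so we may take $\|\theta'-\theta\|=m^{-1/2}$. The sample mean is unbiased. Since $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$, its tail probability is at most $2^{p/2}e^{-mx^2/4}$. ∎

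**Proof of Example 2.** For $\theta'=\theta+1/m$, the likelihood ratio is $e^{1/m}\mathbf 1\{x\ge\theta'\}$, whose fourth moment is $e^{3/m}$. The variable $m(\min_ix_i-\theta)$ is standard exponential. Hence $\mathcal M_0$ is unbiased and has tail probability at most $e^{1-mx}$. ∎

## A.2 Proof of Lemmas

The first lemma is a truncated form of the bound of Hammersley (1950) and Chapman and Robbins (1951). Let $G(x)=\sqrt{1+\|x\|^2}-1$. This function is convex, and $0\le G(x)\le\|x\|$.

**Lemma A1.** In the setting of Theorem 1, uniformly over $\|\theta-\theta^\star\|\le\delta$ and $m\ge1$,
$$\mathbb E_\theta G(\mathcal M(\mathcal D)-\theta^\star)-G(\theta-\theta^\star)\gtrsim m^{-2\alpha}.$$

**Proof.** Put $\xi=\mathcal M(\mathcal D)-\theta$ and $x=\theta-\theta^\star$. Take $\theta'$ from Assumption 3, and let $L$ be the likelihood ratio of the whole sample, so that $\mathbb E_\theta L^4\le e^C$. Unbiasedness at $\theta'$ gives $\theta'-\theta=\mathbb E_\theta[\xi L]$. By the Cauchy–Schwarz inequality,
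$$m^{-2\alpha}\lesssim\big(\mathbb E_\theta[\|\xi\|L]\big)^2\le\mathbb E_\theta\Big[\frac{\|\xi\|^2}{1+\|\xi\|}\Big]\,\mathbb E_\theta\big[(1+\|\xi\|)L^2\big].$$
The last factor is bounded, because $\mathbb E_\theta\|\xi\|^2$ and $\mathbb E_\theta L^4$ are.

Let $B(\xi)=G(x+\xi)-G(x)-\nabla G(x)^\top\xi$. The Hessian of $G$ at $y$ is at least $(1+\|y\|^2)^{-3/2}I_p$, so $B(\xi)\gtrsim\|\xi\|^2$ for $\|\xi\|\le1$. For $\|\xi\|>1$, convexity and $B(0)=0$ give $B(\xi)\ge\|\xi\|B(\xi/\|\xi\|)\gtrsim\|\xi\|$. Thus $B(\xi)\gtrsim\|\xi\|^2/(1+\|\xi\|)$. Take expectations and use $\mathbb E_\theta\xi=0$. ∎

**Lemma A2.** Distinct code sets with levels in $\{k-1,k\}$ are more than $2\eta_k$ apart. Moreover, $|I_{2j+b}|\ge1/(168Dj^2)$.

**Proof.** Each $I_i$ lies in $[1/(4D),1/(2D)]$. Hence the sets of level $k$ lie in $\lambda_k(\mathbb Z+[0,\frac18])$, and those of level $k-1$ lie in $\lambda_k(\mathbb Z+[\frac14,\frac12])$. This separates the two levels. For $i\le2k$, the gap between $I_i$ and $I_{i+1}$ is
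$$\frac1{4D(2i+1)(2i+2)}\ge\frac1{120Dk^2}.$$
This separates sets of the same level. Finally, $|I_i|=1/(8Di(2i+1))$, and $i=2j+b\le2j+1$. ∎

## A.3 Proof of Theorems

**Proof of Theorem 1.** By Jensen's inequality, $G(\widehat\theta_t-\theta^\star)$ is a submartingale started at zero. By Lemma A1, its conditional drift at step $t$ is $\gtrsim n_t^{-2\alpha}$ when $\|\widehat\theta_t-\theta^\star\|\le\delta$. Summing over $t$ and using $G(x)\le\|x\|$ gives the first inequality in (1). The second follows from the orthogonality of martingale increments.

Suppose that (2) fails for some $n$. Then the probabilities in (1) are bounded away from zero for large $t$. Since $c_t\le n_t\le2nc_t$, we get
$$\sum_{t<T}c_t^{-2\alpha}\le C+C\Big(\sum_{t<T}\sigma(c_t)^2\Big)^{1/2}$$
with $C$ independent of $T$. The last sum is at least $\sigma(1)^2$, so $\Lambda(\sigma)<\infty$. ∎

**Proof of Theorem 2.** We use the procedure of Section 4.1. Rounding and kicking preserve conditional means. By (3), they move a coordinate by at most $\sigma(m)$ and $2\sigma(m)$, respectively. For $x\ge6\sqrt p\,\sigma(m)$, an error of $x$ for $\mathcal M$ therefore requires an error of $x/2$ for $\mathcal M_0$. Smaller $x$ are handled by enlarging $C_1$. This proves part 1.

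For part 2, a union bound reduces the claim to one coordinate. Let $X_t$ be that coordinate of $\widehat\theta_t$. Step $t$ produces $X_{t+1}$, and $\mathcal F_t$ is the full history before that step. Write the corresponding coordinate of $\mathcal M_0(\mathcal D_t)$ as $z_t=X_t+\varepsilon_t$. Then
$$\mathbb E[\varepsilon_t\mid\mathcal F_t]=0,\qquad\mathbb E[|\varepsilon_t|^l\mid\mathcal F_t]\lesssim n_t^{-l\alpha}.$$
Let $k_t,\sigma_t,q_t$ be the values of $k,\sigma,q$ at $n_t$. Throughout, $n$ is large and $\theta^\star$ lies in a fixed bounded set. No constant depends on $n$, $T$ or $\theta^\star$.

**Step 1: The schedule.** For $u\ge t$,
$$c_u\le K\Big(\frac{u+1}{t+1}\Big)^{\log_2K}c_t,\qquad c_t\gtrsim(t+1)^{1/(4\alpha)}.\tag{4}$$
The first bound follows by iterating the doubling condition. The second follows from $(t+1)c_t^{-2\alpha}\le\Lambda(\sqrt q\,\sigma)\sqrt{t+1}$.

Say that a level *starts* at $s\geq1$ if $k_s>k_{s-1}$. Since $n_{2s-1}\le2Kn_{s-1}$ and $(2K)^\beta\le D$,
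$$\text{if a level starts at }s,\text{ then }k_u=k_{s-1}+1\text{ for all }u\in[s,2s).\tag{5}$$

Put $g=\log(e/\sigma(n))$. Then $g\to\infty$ and $g\lesssim k_0\asymp\log n$. Coarseness gives $\sigma_u\ge(n_u/n)^{-\beta}\sigma(n)$. With (4), this shows that for $s\ge2$ and $u\le2s$,
$$k_u\lesssim k_0+\log s,\qquad1/q_u\lesssim g+\log s.\tag{6}$$

**Step 2: A good event.** Set
$$\nu=\frac{\alpha-\beta}3,\qquad t_0=\lceil g^2\rceil,\qquad t_1=\lceil g^A\rceil,\qquad t_2=\lceil k_0^{A+3}\rceil,\qquad t_*=2t_2 .$$
For large $n$ we have $t_0<t_1$ and $2t_1<t_2$. Let $\mathcal E$ be the event that all of the following hold.

- (E1) $|\varepsilon_t|\le n_t^{\nu-\alpha}$ for every $t$.
- (E2) For every $s\geq0$, there is an active step in $(s,s+n_s^\nu]$.
- (E3) For every $s\ge t_0$, there is an active step in $[s,2s)$.
- (E4) There is no confirming step before $2t_1$.
- (E5) For every $s\ge t_2$, there is a confirming step in $[s,2s)$.

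In the window of (E2), $n_u$ is at most a fixed power of $n_s$ by (4), so $q_u\gtrsim1/\log n_s$. In the window of (E3), (6) gives $q_u\gtrsim s^{-1/2}$. In the window of (E5), (6) shows that each step is confirming with probability $\gtrsim s^{-(A+2)/(A+3)}$. The coins of different steps are independent, so
$$\mathbb P(\mathcal E^c)\lesssim\sum_te^{-C_2n_t^{\nu\gamma}}+\sum_se^{-n_s^\nu/(C\log n_s)}+\sum_{s\ge t_0}e^{-\sqrt s/C}+t_1k_0^{-A-1}+\sum_{s\ge t_2}e^{-s^{1/(A+3)}/C}.$$
Every term tends to zero. For the first two we use $n_t\gtrsim n(t+1)^{1/(4\alpha)}$.

**Step 3: The label becomes correct and permanent.** Work on $\mathcal E$.

*Reading is reliable.* Let $s<t$ be consecutive active steps with $s\ge t_0$. By (5) and (E3), each level starting after $t_0$ contains an active step. Hence $k_t\le k_s+1$. By (E1), (E2) and (3),
$$|z_t-X_{s+1}|=\Big|\sum_{u=s+1}^t\varepsilon_u\Big|\le n_s^{2\nu-\alpha}=n_s^{-\beta-\nu}\le\eta_{k_s+1}\le\eta_{k_t}.$$
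By Lemma A2, step $t$ identifies the code set written at step $s$. It resets if $k_t=k_s+1$ and the flag written at $s$ was $0$. Otherwise it keeps the label.

*An early reset occurs.* By (4) and the choice of $A$,
$$c_{t_1}/c_{t_0}\gtrsim g^{A/(4\alpha)-2\log_2K}\to\infty.$$
So three consecutive levels start in $(t_0,t_1]$, and each has an active step before $2t_1$. By (E4), the first active step of the second level writes flag $0$, as do all later active steps of that level. The first active step $s_0<2t_1$ of the third level therefore resets. Each step moves the coordinate by at most $4\sigma(n)$, so
$$\max_{t\le s_0}|X_t-X_0|\le8t_1\sigma(n)\lesssim g^Ae^{-g}\to0 .$$

*There is no kick in $[s_0,t_*)$.* Finitely many homes of any given radius cover a bounded set. Hence there are numbers $\bar R_n\to0$ such that, for $m\ge n$ and $|z-X_0|\le1$, the label $J(z,m)$ is eligible and has radius at most $\bar R_n$.

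We now argue by induction. Apart from a kick, a step moves the coordinate by at most $2n^{-\beta}$. The total of such movements before $t_*$ is at most $4t_2n^{-\beta}=o(1)$. If there has been no kick in $[s_0,t)$, the latest reset $s\in[s_0,t]$ thus chose an eligible label $j$. This label satisfies
$$|z_s-h_j|\le R_j,\qquad R_j\ge1/j\geq1/k_{t_*}\ge4t_2n^{-\beta}.$$
So the position at step $t$ before any kick is within $2R_j$ of $h_j$, and no kick occurs.

Let $j$ now denote the last label written before $t_*$. We have shown that
$$\max_{t\le t_*}|X_t-X_0|=o(1),\qquad|X_{t_*}-h_j|\le2R_j,\qquad5\sigma_{t_*-1}\le R_j\le\bar R_n,\qquad j\lesssim\log n,\tag{7}$$
where the $o(1)$ bound is deterministic.

*There is no later reset.* By (E5) there is a first confirming step $s_1\in[t_2,t_*)$. By (5) and (E5), every level starting after $s_1$ also contains a confirming step. A flag equal to $1$ persists within its level, so no step after $s_1$ resets. Each active step $t\ge t_*$ therefore writes to
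$$\mathcal C_t=\mathcal C_{k_t,j,b_t},\qquad b_t=\mathbf 1\{\text{some }u\in[t_2,t]\text{ with }k_u=k_t\text{ is confirming}\}.$$
We use this formula to define $\mathcal C_t$ for all $t\ge t_*-1$.

**Step 4: A convex function adapted to the code.** Define an auxiliary run that equals the true run up to time $t_*$. From then on, in the chosen coordinate, it skips Read and Confirm and uses $(j,b_t)$ directly. Drive both runs by the same random numbers. By Step 3 they coincide on $\mathcal E$.

It therefore suffices to study the auxiliary run, conditionally on an $\mathcal F_{t_*}$ for which (7) holds. We do not condition on $\mathcal E$. We keep the notation $X_t$ and put $R=R_j$. For $t\ge t_*-1$, both $R$ and $h_j$ are multiples of $\lambda_{k_t}$, so we may translate to $h_j=0$.

Let $\mu_t$ be the uniform distribution on $\mathcal C_t\cap[-R,R]$, and define
$$f_t(x)=\int|x-y|\,\mu_t(dy).$$
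These functions have three properties.

(a) Each $f_t$ is nonnegative, convex and 1-Lipschitz, and $|f_t(x)-|x||\le R$. Its second derivative is twice the density of $\mu_t$. By Lemma A2 and $R\geq1/j$, this is at most $H=168Dj^3\lesssim(\log n)^3$.

(b) Each $f_t$ is affine across every gap of $\mathcal C_t$. It has slope $1$ on $[R,\infty)$ and slope $-1$ on $(-\infty,-R]$.

(c) $\sum_{t\ge t_*}\|f_t-f_{t-1}\|_\infty\le4\sum_{k\ge k_0}\lambda_k\lesssim\sigma(n)$. Indeed, $\mu_t$ gives each period of $\mathcal C_t$ in $[-R,R]$ the same mass as the uniform law on $[-R,R]$ does. So $f_t$ is within $\lambda_{k_t}$ of one fixed function, and $\mathcal C_t$ changes at most twice per level.

Put $d_t=f_t(X_{t+1})-f_t(X_t)$ and $\omega_t=q_t\sigma_t^2/2$. Writing $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, we claim that for $t\geq t_*$,
$$0\le\mathbb E_td_t\lesssim Hn_t^{-2\alpha},\qquad\mathbb E_t|d_t|^3\lesssim\sigma(n)\omega_t,\qquad\mathbb E_td_t^2\ge\omega_t\ \text{ if }|X_t|>3R.\tag{8}$$

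For the first claim, condition also on whether step $t$ is active and confirming. This determines $f_t$ and does not affect the law of $\varepsilon_t$. By (b), rounding preserves the conditional mean of $f_t$. So does a kick, because it starts outside $[-2R,2R]$ and has length at most $2\sigma_t\le R$. The drift thus comes only from $\varepsilon_t$, and by (a) it lies between $0$ and $H\mathbb E_t\varepsilon_t^2/2$.

The second claim follows from $|d_t|\le|\varepsilon_t|+3\sigma_t\mathbf 1\{t\text{ is active}\}$ and (3).

For the third, with probability at least $q_t/2$ the step is active and $|\varepsilon_t|\le\sigma_t$. If $|X_t|>3R$, a kick then occurs. By (b), its two signs give values of $d_t$ that differ by at least $2\sigma_t$, so their mean square is at least $\sigma_t^2$.

**Step 5: Localization.** Fix $T>t_*$, and set
$$Y_t=f_{t-1}(X_t),\qquad\tau_t=1+\sum_{s=t}^{T-1}\omega_s,\qquad U(\tau,y)=2\Phi(y/\sqrt\tau)-1 .$$
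Then $Y_t\ge0$ is $\mathcal F_t$-measurable, $|Y_{t+1}-Y_t-d_t|\le\|f_t-f_{t-1}\|_\infty$, and $\tau_{t+1}\asymp\tau_t$. The function $U$ satisfies
$$U_\tau=\tfrac12U_{yy},\qquad0\le U_y\le\tau^{-1/2},\qquad|U_{yyy}|\lesssim\tau^{-3/2},\qquad|U_{\tau\tau}|\lesssim\tau^{-2}.$$
For $y\ge0$ it also satisfies $-y\tau^{-3/2}\le U_{yy}\le0$. Taylor expansion at $(\tau_{t+1},Y_t)$, together with (8) and $\omega_t\le\sigma(n)$, gives
$$\mathbb E_tU(\tau_{t+1},Y_t+d_t)-U(\tau_t,Y_t)\le U_y\,\mathbb E_td_t+\tfrac12U_{yy}\,(\mathbb E_td_t^2-\omega_t)+C\sigma(n)\,\omega_t\tau_t^{-3/2}.$$

If $|X_t|>3R$, the middle term is nonpositive. Otherwise $Y_t\le4R$, and that term is $\lesssim R\,\omega_t\tau_t^{-3/2}$. We also have
$$\sum_{t<T}\omega_t\tau_t^{-3/2}\le\int_1^\infty x^{-3/2}\,dx=2,\qquad U(\tau_{t_*},Y_{t_*})\le3R.$$
Sum over $t_*\le t<T$, and use (c) to replace $Y_t+d_t$ by $Y_{t+1}$. This yields
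$$\mathbb E_{t_*}U(1,Y_T)\lesssim R+\sigma(n)+H\sum_{t=0}^{T-1}n_t^{-2\alpha}\tau_t^{-1/2}.\tag{9}$$

Let $\Omega=\sum_{t<T}\omega_t$. The ratio $n_t^{-2\alpha}/\omega_t$ is nonincreasing because $\sqrt q\,\sigma$ is coarse, while $\tau_t^{-1/2}$ is nondecreasing. Chebyshev's sum inequality with weights $\omega_t$ gives
$$\sum_{t<T}n_t^{-2\alpha}\tau_t^{-1/2}\le\frac{\sum_{t<T}n_t^{-2\alpha}}{\Omega}\sum_{t<T}\omega_t\tau_t^{-1/2}\le\frac{2\sum_{t<T}n_t^{-2\alpha}}{\sqrt\Omega}\lesssim n^{\beta-2\alpha}\Lambda(\sqrt q\,\sigma).$$
The last step uses $n_t\ge nc_t$ and $2\omega_t\ge(2n)^{-2\beta}q(c_t)\sigma(c_t)^2$.

The right side of (9) therefore tends to zero, uniformly in $T$. If $|X_T-X_0|\ge\delta$, then (7) and (a) give $Y_T\ge\delta/2$ for large $n$. Markov's inequality for $U(1,Y_T)\ge0$ shows that this event has probability $o(1)$. The times $T\le t_*$ are covered by (7). Adding $\mathbb P(\mathcal E^c)$ proves part 2. ∎

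**Proof of Theorem 3.**

*Part 1.* The hypothesis gives $c_t^{-2\alpha}=o(t^{-1/2})$, so $e_T=T^{-1/2}\sum_{t<T}c_t^{-2\alpha}\to0$. Let $e_*=\max_Te_T$, fix $\beta\in(0,\alpha)$, and define
$$\varphi(x)=\sup_{T\ge1}\frac{e_T}{e_*}\min\{1,(c_T/x)^\beta\}.$$
Each term is nonincreasing in $x$ and becomes nondecreasing after multiplication by $x^\beta$. Also $\varphi(1)=1$, and $\varphi\to0$ because $e_T\to0$. Hence $\varphi$ is a coarse scale. For $t<T$ we have $\varphi(c_t)\ge e_T/e_*$, so $\Lambda(\varphi)\le e_*$.

Take $\sigma=\sqrt\varphi$ and $q=1/\log(e/\sigma)$, so that $\sigma$ is coarse and $q\to0$. The function $y\log(e/y)$ increases to $1$ on $(0,1]$. Thus $q/\sigma$ is nondecreasing and at least $1$. It follows that the scale
$$\sqrt q\,\sigma=(q/\sigma)^{1/2}\varphi^{3/4}$$
is coarse and at least $\varphi$. So $\Lambda(\sqrt q\,\sigma)<\infty$, and Theorem 2 applies.

*Part 2.* Let $\sigma$ be any scale. If $c_t$ is bounded, the numerator in $\Lambda(\sigma)$ has order $T$ and the denominator is $O(\sqrt T)$. If $c_t\to\infty$, the denominator is $o(\sqrt T)$, while the numerator is at least $Tc_T^{-2\alpha}\gtrsim\sqrt T$ along a subsequence. In both cases $\Lambda(\sigma)=\infty$, and Theorem 1 applies. ∎

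**Proof of Theorem 4.**

*Part 1.* For large $n$, the probabilities in (1) eventually exceed $1/2$, so the left side of (1) diverges.

*Part 2.* Each coordinate is a martingale bounded below. It is therefore bounded in $L^1$ and converges almost surely. Call the limit vector $\widehat\theta_\infty$. Apply (1) with a slightly larger radius $\delta'$. The left side stays bounded, so $\liminf_t\mathbb P(\|\widehat\theta_t-\theta^\star\|\le\delta')=0$. By Fatou's lemma, $\|\widehat\theta_\infty-\theta^\star\|\ge\delta'$ almost surely, and the claim follows.

*Part 3.* Fix any $\delta>0$ and a large $s$. Let $\zeta$ be the first $t\ge s$ with $\|\widehat\theta_t-\theta^\star\|>\delta$, and put $\xi_t=\widehat\theta_{t+1}-\widehat\theta_t$. Lemma A1, applied to the stopped process, gives
$$\sum_{t=s}^{T-1}n_t^{-2\alpha}\,\mathbb P(\zeta>t)\lesssim\mathbb E\big[\|\widehat\theta_{\zeta\wedge T}-\theta^\star\|;\ \zeta>s\big]\le\delta+1+\sum_{t=s}^{T-1}\mathbb E\big[\|\xi_t\|;\ \|\xi_t\|>1,\ \zeta>t\big].$$
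Choose $l\ge1$ with $l\beta>2\alpha$. The last summand is $\lesssim n_t^{-l\beta}\mathbb P(\zeta>t)$, so for large $s$ it can be absorbed into the left side. The series on the left then converges, which forces $\mathbb P(\zeta=\infty)=0$. Since $\delta$ is arbitrary, the run is almost surely unbounded. ∎

**Proof of Theorem 5.** The construction adapts the periodic unbiased estimators for this family, which go back to Lehmann and Scheffé (1950).

*Part 1.* For $m<4$, return $x_1$. Otherwise take two disjoint subsamples of size $m'=\lfloor m/2\rfloor$. Each gives an interval $[\max_ix_i-\frac12,\min_ix_i+\frac12]$ that contains $\theta$. Its length is almost surely positive, and is at least $x$ with probability at most $2e^{-m'x/2}$.

Let $h$ be the leftmost dyadic rational of smallest denominator in the first interval. Write the second interval as $[\ell,\ell+W]$, and set
$$y=h+W\lceil(\ell-h)/W\rceil .$$
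Return the stochastic rounding of $y$ to $\lambda(m)\mathbb Z$, where $\lambda(m)=2^{-\lceil\beta\log_2m\rceil}$.

On its support, the joint density of the two sample extremes depends only on their difference. Hence, given $h$ and $W$, we have $\ell=\theta-WV$ with $V$ uniform on $[0,1]$. Since $\mathbb E\lceil x-V\rceil=x$ for every $x$, the procedure is unbiased. Its error is at most $W+m^{-\beta}$, which gives Assumption 1 with $\gamma=1$. Moreover, $y=\theta$ almost surely on the event $h=\theta$.

Suppose that $\theta\in\lambda(n)\mathbb Z$, that $m\ge n\geq4$, and that the first interval is shorter than $\lambda(n)$. Then $h=\theta$. The grids are nested, so the output is exactly $\theta$. Since $\widehat\theta_1\in\lambda(n)\mathbb Z$,
$$\mathbb P\big(\widehat\theta_T\ne\widehat\theta_1\text{ for some }T\geq1\big)\le2\sum_{t\ge1}\exp\big(-c_tn^{1-\beta}/12\big).$$
This tends to zero when $c_t\gtrsim\log(t+1)$. Finally, $\widehat\theta_1\to\theta^\star$ in probability.

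*Part 2.* Suppose a procedure prevents collapse at both $0$ and $1/4$. Fix $n$ so that, for all large $t$, each of the two runs is at distance less than $1/8$ from its start with probability at least $3/4$. Couple their datasets maximally and give them the same random numbers, so that they stay together once they meet.

For large $t$, with probability at least $1/2$ the two estimates are distinct and less than $1/2$ apart. The next two datasets then coincide with probability at least $2^{-n_t}$. The first meeting thus occurs at time $t+1$ with probability at least $2^{-n_t-1}$, so $\sum_t2^{-n_t}<\infty$. By monotonicity, $t\,2^{-n_t}\to0$. Hence $n_t\ge\log_2t$ for all large $t$, which contradicts $\liminf_tc_t/\log t=0$. ∎

## A.4 Proof of Corollaries

**Proof of Corollary 1.** Necessity follows from Theorem 1. For coarse $\sigma$, sufficiency follows from Theorem 2 with $q\equiv1$. For $\sigma(m)=m^{-\alpha}$, we have $\Lambda(\sigma)^2=\sum_tc_t^{-2\alpha}$. If this is finite, $\mathcal M_0$ has mean squared error $\lesssim n^{-2\alpha}$ at every generation, so it prevents collapse.

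Now let $\sigma(m)=m^{-\beta}$ with $\beta<\alpha$, and let $c_t\asymp t^a$. If $2a\alpha>1$, the numerator in $\Lambda(\sigma)$ is bounded. If $2a\alpha=1$, it has order $\log T$, while the denominator grows polynomially. In both cases $\Lambda(\sigma)<\infty$ and $a>1/(4\alpha-2\beta)$. If $2a\alpha<1$, the ratio has order $T^{1/2-2a\alpha+a\beta}$, which is bounded exactly when $a\ge1/(4\alpha-2\beta)$. For $\beta=\alpha$, the series $\sum_tc_t^{-2\alpha}$ converges exactly when $a>1/(2\alpha)$. ∎
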